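# HIERARCHY WITHOUT CURVATURE: WHAT ALIGNMENT AND MAXIMUM-ENTROPY UNIFORMITY LEARN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-supervised learning in hyperbolic space is expected to lay out a hierarchy, with general samples near the origin and specific samples farther out. We prove that alignment with maximum-entropy uniformity does this in high dimension $d$, and that negative curvature is not the cause. For data drawn from a taxonomy, possibly unbalanced and with exponentially many concepts, we determine the optimal loss and the geometry of every near-optimal encoder. In every curvature, two views whose lowest common concept has probability $p$ have cosine similarity close to $1-p^{2/(d-1)}$, and concept means approximate a tree with orthogonal edges. Under a depth condition, radii are sorted by specificity even when the embedding law matches the reference exactly. For data with no assumed hierarchy and a weaker regularizer, the radius is asymptotically an explicit affine function of a sample's disagreement with its other views. Finally, a learnable negative curvature is driven to zero, even on perfectly hierarchical data.

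## 1 INTRODUCTION

Curved representation spaces are used in self-supervised learning (SSL) mainly because they can hold hierarchies. Trees embed in hyperbolic space with small distortion (Sarkar, 2011; Nickel & Kiela, 2017), and the learned radius tracks confidence in practice (Khrulkov et al., 2020). That a space can hold a hierarchy does not mean, however, that a label-free objective will put one there.

Anonymous (2027) gives a common objective for all constant curvatures: align positive pairs in geodesic distance, and match the embedding law to the maximum-entropy (MaxEnt) law at a fixed scale. That work argues that this reference supports radial and hierarchical organization, and tests the claim experimentally. Its propositions concern the reference distributions, which are isotropic and say nothing about where a given sample goes. Meanwhile, audits of hyperbolic vision–language models find nearly flat learned geometry, and Euclidean controls reproduce their radial distributions (Kim et al., 2026; Byrman et al., 2026). It is therefore unclear both whether the objective produces a hierarchy and what curvature contributes.

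We answer both questions in high dimension by characterizing near-minimizers of the population objective. The reference occupies a shell of width about $d^{-1/2}$, and the loss splits accordingly. Its leading term fixes the angles: each concept is packed as tightly as its probability allows, at all levels at once. The next term decides which samples lie on the inner side of the shell.

The lower bound comes from the sharp Hardy–Littlewood–Sobolev inequality. The matching encoder is a random tree of orthogonal vectors. Its radii are sorted by specificity, yet its directions can be made exactly uniform at every radius.

Our contributions are the following:

- We prove a radial law that needs no generative model of the data (Theorem 1).
- For taxonomies, we compute the optimal loss and show that every near-minimizer recovers the hierarchy in its angles, radii and linear probes (Theorems 2 and 3).
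- We identify what curvature and the choice of reference change, and show that the objective cannot select negative curvature at a fixed scale (Section 6).

## 2 Related Work

**Minimizers of SSL objectives.** Wang & Isola (2020) identify perfectly aligned, perfectly uniform encoders as optimal when they exist. Here none exists, and we solve the trade-off. Klindt et al. (2026) and Nicollier et al. (2026) prove linear identifiability when the latent law matches the reference. The spectral guarantees of HaoChen et al. (2021) need a dimension that grows at least linearly with the number of classes. Our pairs follow the latent-class model of Arora et al. (2019), with nested classes whose number can be exponential in $d$.

**Hierarchical and radial geometry.** Park et al. (2025) relate hierarchy to orthogonality in language models, and Nava & Wyart (2026) derive hierarchical spectral structure from word co-occurrence. Nguyen et al. (2026) prove that contrastive training transfers a hierarchy from fixed image embeddings to text embeddings. We assume no hierarchical embedding to start from. Norms have been linked to information gain for word vectors (Oyama et al., 2023) and to confidence through training dynamics (Draganov et al., 2025). Kirchhof et al. (2023) identify uncertainty using a separate concentration parameter. To our knowledge, no earlier result derives the angular or radial laws below from alignment and uniformity.

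**Tools from analysis and coding.** We use the inequality of Lieb (1983) much as Carlen & Loss (1992) and Beckner (1993) do to obtain its logarithmic form. The exponent $2/(d-1)$ is the spherical counterpart of the Gaussian distortion–rate exponent, and attaining it at several rates is successive refinement (Equitz & Cover, 1991). Our construction borrows from superposition codes (Venkataramanan et al., 2014) and soft covering (Wyner, 1975; Cuff, 2013). Unlike in source coding, the tree, its masses and the output law are all prescribed.

## 3 Preliminaries

### 3.1 The Population Objective

Let $(\mathcal X,p)$ be an atomless standard probability space, and let $(X,X^+)$ be an exchangeable positive pair with marginals $p$. Let $\mathcal E_{K,d}$ be the $d$-dimensional sphere, Euclidean space or hyperbolic space of curvature $K$, with distance $d_K$ and origin $o$. For a measurable encoder $f:\mathcal X\to\mathcal E_{K,d}$, define

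$$
\mathcal L(f)=\mathbb E\,d_K\big(f(X),f(X^+)\big)+\alpha\,D_{\mathrm{KL}}(f_\#p\,\|\,\nu). \tag{1}
$$

This is the objective of Anonymous (2027), with the KL criterion that their minibatch losses stand in for. We allow $\alpha=\infty$, which means the constraint $f_\#p=\nu$. Write $\mathcal L^\star=\inf_f\mathcal L(f)$. An *$\epsilon$-minimizer* satisfies $\mathcal L(f)\le\mathcal L^\star+\epsilon$, where $0\le\epsilon\le1$.

**Assumption 1 (Finite information).** The law of $(X,X^+)$ has density at most $e^{Ad}$ with respect to $p\otimes p$.

This holds for any dataset of at most $e^{Ad}$ equally likely images with two independent augmentations of each.

Throughout, $m=d-1$. The constants $c,C>0$ depend only on $A$, $K$ and the scale $\rho$ below, and may change between occurrences. We always assume that $d$ and $\alpha d$ exceed a sufficiently large such constant.

### 3.2 Geometry of the Reference Shell

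Write points as $\exp_o(r\omega)$ with $\omega\in\mathbb S^{m}$, and let $\sigma$ be the uniform law on $\mathbb S^m$. Let $s_K$ solve $s''=-Ks$ with $s(0)=0$ and $s'(0)=1$, and put $c_K=s_K'$. The reference is $\nu=\nu_r\otimes\sigma$, with either of two radial laws.

- **Intrinsic MaxEnt.** The density is proportional to $s_K(r)^me^{-\lambda r^2}$, with $\lambda\ge0$ chosen so that $\mathbb Er^2=\rho$. If $K>0$ and the uniform law already has $\mathbb Er^2\le\rho$, then $\lambda=0$.
- **Wrapped normal**, for $K\le0$. The density is proportional to $r^me^{-dr^2/(2\rho)}$.

Write the radial density as a multiple of $e^{-\Psi}$, with mode $R$ and $\Psi(R)=0$. The *shell width* is $w=\Psi''(R)^{-1/2}\asymp d^{-1/2}$.

For a pair with directions $\omega,\omega^+$, let $q=\sqrt{1-\langle\omega,\omega^+\rangle}\in[0,\sqrt2]$. Define

$$
\Phi(q)=2s_K^{-1}\!\Big(\frac{s_K(R)\,q}{\sqrt2}\Big),\qquad g(q)=\frac{c_K(R)\,q}{\sqrt{2-Ks_K(R)^2q^2}} . \tag{2}
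$$

Here $\Phi(q)$ is the distance between the two points when both have radius $R$, and $g(q)\in[0,1]$ is its derivative in either radius. The function $g$ is strictly increasing, except for the uniform sphere. There $g\equiv0$, as expected when no origin is distinguished.

## 4 Radial Organization for General Data

**Definition 1 (View dispersion).** The view dispersion of a sample $x$ under $f$ is $S_f(x)=\mathbb E[g(q)\mid X=x]$.

It depends only on the directions that $f$ produces. For $K=0$ it equals $\frac12\mathbb E[\,|\omega-\omega^+|\mid X=x]$.

**Theorem 1 (Radial Law).** Suppose Assumption 1 holds and $\alpha\le w$. Put $\theta=w^2/\alpha$. The radius $r(x)$ of every $\epsilon$-minimizer $f$ satisfies

$$
\mathbb E\Big(\frac{R-r(X)}{2\theta}-S_f(X)\Big)^2\le C\Big(\frac1{\sqrt{\alpha d}}+\alpha^2d\log d+\alpha d\,\epsilon\Big). \tag{3}
$$

*Proof.* See Appendix A.2. □

The right side vanishes when $d^{-1}\ll\alpha\ll(d\log d)^{-1/2}$ and $\epsilon\ll1/(\alpha d)$. Then $r(x)\approx R-2\theta S_f(x)$, so the radius of one view reports how much the other views of that sample disagree with it. Ambiguous samples move inward, in flat space as well as in hyperbolic space.

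The proof changes radii while keeping directions fixed. Under exact uniformity this is not allowed in general, since radius and direction must be independent. The next section handles that case by solving for the directions too.

## 5 The Optimal Geometry of a Taxonomy

**Definition 2 (Taxonomy).** A taxonomy is a finite family of measurable subsets of $\mathcal X$, called concepts, that contains the root $\mathcal X$. Any two concepts are nested or disjoint, and each concept $v$ has mass $p_v\ge e^{-Ad}$. Concepts carry weights $\pi_v\ge0$ with $\sum_{v\ni x}\pi_v=1$ for every $x$. A positive pair is generated by drawing $X\sim p$, then a concept $V\ni X$ with probability $\pi_V$, and then $X^+\sim p(\cdot\mid V)$.

Given $V$, the two views are independent samples from $V$, and Assumption 1 holds. The encoder sees neither $V$ nor the tree.

Write $x\wedge x'$ for the smallest concept containing both arguments, and $|v|$ for the depth of $v$. Define

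$$
a_v=p_v^{1/m},\qquad S(x)=\mathbb E[g(a_V)\mid X=x],\qquad \eta=\min\Big\{\frac{(1+\mathbb E|V|)\log d}{d},\ \sqrt{\frac{\log d}{d}}\Big\}. \tag{4}
$$

We call $S(x)$ the *generality* of $x$. It does not depend on the encoder, and it is small when the views of $x$ share rare concepts. Let $\mathcal M$ be the maximum of $\mathbb E[S(X)(R-r)]$ over all couplings of $X$ with $r\sim\nu_r$. It is attained by sorting $r$ in decreasing order of $S$.

**Theorem 2 (Optimal Loss).** Let $\mathcal L_0=\mathbb E\,\Phi(a_V)-2\mathcal M$. For every taxonomy,

$$
\mathcal L_0-C\Big(\frac1d+\frac1{\alpha d}\Big)\le\mathcal L^\star\le\mathcal L_0+C\eta . \tag{5}
$$

*Proof.* See Appendices A.3 and A.4. □

For an encoder, let $\bar\omega_v=\mathbb E[\omega\mid X\in v]$ be the mean direction of concept $v$.

**Theorem 3 (Recovery of the Hierarchy).** Let $f$ be an $\epsilon$-minimizer for a taxonomy, and put $\zeta=\epsilon+\eta+1/(\alpha d)$.

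(i) *Angles.*

$$
\mathbb E\Big|\langle\omega,\omega^+\rangle-\big(1-p_{X\wedge X^+}^{2/(d-1)}\big)\Big|\le C(\zeta+d^{-1/2}). \tag{6}
$$

(ii) *Concept means.* $\mathbb E\big|\,|\bar\omega_V|^2-(1-a_V^2)\big|\le C\zeta$.

(iii) *Radii.* For independent $X,X'\sim p$ and $0<\gamma\le1$,

$$
\mathbb P\big(S(X)\ge S(X')+\gamma,\ r(X)\ge r(X')\big)\le C\big(\zeta\sqrt d/\gamma\big)^{1/2}. \tag{7}
$$

Moreover, $\mathbb E(S_f(X)-S(X))^2\le C\zeta$.

(iv) *Linear probes.* Let $\mathrm{rk}=\sigma\{\omega':\langle\bar\omega_V,\omega'\rangle\ge\langle\bar\omega_V,\omega\rangle\}$. Then $\mathbb E\log(\mathrm{rk}/p_V)\le Cd\zeta$.

*Proof.* See Appendix A.5. □

The law in (6) involves neither $K$, $\rho$, the reference nor the weights $\pi$. It holds at every depth. The term $d^{-1/2}$ is unavoidable, since it is the fluctuation between two independent uniform directions.

The bound (7) vanishes when $\mathbb E|V|\ll\sqrt d/\log d$, $\alpha\gg d^{-1/2}$ and $\epsilon\ll d^{-1/2}$. This includes exact uniformity. In the range of Theorem 1, the last claim of (iii) gives $r\approx R-2\theta S$ with no depth condition.

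Under exact uniformity, $\mathrm{rk}$ is the fraction of all data that the probe $\bar\omega_V$ scores at least as high as a random member of $V$. For bounded depth and $\epsilon\le\eta$, it exceeds $p_V$ by at most a polynomial factor in geometric mean, although $p_V$ may be exponentially small.

For example, split one half of the data into about $e^{d}$ equal classes and the other half into about $e^{2d}$, and draw pairs within classes. The cosines converge to $1-e^{-2}$ and $1-e^{-4}$. Under exact uniformity and for every $K\le0$, the first half of the data fills the inner half of the shell and the second fills the outer half.

## 6 What Curvature and the Reference Change

### 6.1 Prototype Geometry

Given $(V,X,X^+)$, draw concepts $U\ni X$ and $U^+\ni X^+$ independently with weights $\pi$, and replace each by $V$ if it contains $V$. This samples pairs of concepts below each level that the data exercise.

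The *prototype* $z_v$ is the centroid of concept $v$ after radial projection to radius $R$. For $K=0$ it is $R\bar\omega_v$. For $K<0$ it is the normalization of $(\cosh\tilde R,\ \bar\omega_v\sinh\tilde R)$ to the hyperboloid, where $\tilde R=\sqrt{|K|}R$.

**Corollary 1 (Prototype Tree).** In the setting of Theorem 3, the following hold with mean absolute error at most $C(\zeta+d^{-1/2})$. First, $\langle\bar\omega_U,\bar\omega_{U^+}\rangle\approx1-a_{U\wedge U^+}^2$. Second, $F\big(d_K(z_U,z_{U^+})\big)\approx2\chi_{U\wedge U^+}-\chi_U-\chi_{U^+}$, where

$$
\begin{aligned}
K=0:&\quad F(t)=t^2, &&\chi_v=R^2a_v^2;\\
K<0:&\quad F(t)=\log\cosh(\sqrt{|K|}\,t), &&\chi_v=\tfrac12\log\big(1+a_v^2\sinh^2\tilde R\big).
\end{aligned} \tag{8}
$$

*Proof.* See Appendix A.6. □

The matrix $1-a_{u\wedge v}^2$ is the Gram matrix of a tree with mutually orthogonal edges, and $2\chi_{u\wedge v}-\chi_u-\chi_v$ is a tree metric. The hyperbolic relation is that of the tree embeddings of Burger et al. (2005).

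This is where curvature helps. In flat space the *squared* distance is the tree metric. In hyperbolic space the distance itself is one, up to scale and an additive $\log2/\sqrt{|K|}$. As $\tilde R\to\infty$, the edge lengths in (8) tend to $m^{-1}\log(p_{\rm parent}/p_{\rm child})$, which gives the semantic distance of Jiang & Conrath (1997).

### 6.2 Intrinsic and Wrapped References

**Corollary 2 (Effect of the Reference).** Fix $K<0$ and put $\tau=|K|\rho$. Let $d\to\infty$ with $\mathbb E|V|=o(\sqrt d/\log d)$ and $\alpha\sqrt d\to\infty$. Evaluate $\Phi$ and $S$ at $R=\sqrt\rho$, and let $\mathcal G$ be the maximum of $\mathbb E[S(X)N]$ over couplings with a standard normal $N$. For either reference,

$$
\mathcal L^\star=\mathbb E\,\Phi(a_V)-2w\,\mathcal G+o(d^{-1/2}),\qquad \frac{w^2_{\rm wrapped}}{w^2_{\rm intrinsic}}\to\frac12\Big(\sqrt\tau\coth\sqrt\tau+\frac{\tau}{\sinh^2\sqrt\tau}\Big). \tag{9}
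$$

*Proof.* See Appendix A.6. □

The two references thus give the same limiting angles and radial order, and differ in the width over which that order is spread. This agrees qualitatively with the experiments of Anonymous (2027), where the reference affects radial statistics much more than accuracy.

### 6.3 Learnable Curvature

Anonymous (2027) leaves adaptive curvature selection open. The direct approach fails on all data satisfying Assumption 1.

**Proposition 1 (Curvature Collapse).** Fix $\rho$ and minimize (1) jointly over $f$ and $K\in[-K_0,0]$. Under Assumption 1, every $\epsilon$-minimizer has

$$
|K|\le C\big(d^{-1/2}+(\alpha d)^{-1}+\epsilon\big), \tag{10}
$$

with constants depending only on $A,K_0,\rho$.

*Proof.* See Appendix A.6. □

## 7 Conclusion

In high dimension, alignment with MaxEnt uniformity encodes a taxonomy in angles and specificity in radii. Flat space suffices for both. Negative curvature makes prototype distances nearly additive, but the objective does not reward it.

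These results concern global near-minimizers of the population KL objective. They do not cover sliced minibatch surrogates or training dynamics. The guarantees are averages, the constants are not optimized, and (6) resolves concepts only when $\log(1/p_v)$ is large compared with $\sqrt d+d\zeta$. Under exact uniformity, we have proved radial order only for taxonomies that meet the depth condition.

## A Proofs and Derivations

We write $\delta=r-R$ and $\delta^+=r^+-R$. For an encoder of finite loss, $\kappa$, $\kappa_r$ and $\kappa_\omega$ are the KL divergences of its full, radial and angular laws from $\nu$, $\nu_r$ and $\sigma$. Since $\nu$ is a product, $\kappa\ge\kappa_r+\kappa_\omega$. When $\alpha=\infty$ all three vanish, and we read $\alpha\kappa$ as $0$.

Let $h$ be the density of $\omega$ with respect to $\sigma$. Since $h\log h\ge-1$,

$$
\mathbb E\log_+h(\omega)\le1+\kappa_\omega . \tag{11}
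$$

### A.1 Auxiliary Lemmas

**Lemma 1 (Thin shell).** For either reference:

(a) $c\le R\le C$. If $K>0$ then $R\le\pi/(2\sqrt K)$, and if $K\le0$ then $R=\sqrt\rho+O(d^{-1/2})$.

(b) $\Psi''\ge cd$ everywhere, and $|\Psi''|+|\Psi'''|\le Cd$ on $[R-c,R+c]$. Hence $w\asymp\int e^{-\Psi}\asymp d^{-1/2}$.

(c) The radial law of any encoder is within $W_2$-distance $C\sqrt{\kappa_r/d}$ of $\nu_r$, and $\mathbb E\delta^2\le C(1+\kappa_r)/d$.

*Proof.* The wrapped radial law is the intrinsic one for $K=0$, so we treat the intrinsic case. Here $\Psi'=2\lambda r-mc_K/s_K$ and $\Psi''=2\lambda+m/s_K^2$. Integration by parts gives $\mathbb E_\nu\Psi'=0$ and $\mathbb E_\nu[r\Psi']=1$.

For $K\le0$ we have $rc_K/s_K\ge1$, so $2\lambda\rho\ge d$. For $K>0$ we have $m/s_K^2\ge mK$. Thus $\Psi''\ge cd$, and $1=\mathbb E_\nu[\delta\Psi']\ge cd\,\mathbb E_\nu\delta^2$.

If $\lambda>0$, then $\mathbb E_\nu r^2=\rho$, so $R=\sqrt\rho+O(d^{-1/2})$. For $K>0$ we have $\Psi'(\pi/(2\sqrt K))\ge0$, with equality when $\lambda=0$. This proves (a). Now $\Psi'(R)=0$ gives $\lambda\le Cd$, which proves (b).

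For (c), use Talagrand's inequality: a density proportional to $e^{-\Psi}$ with $\Psi''\ge k$ satisfies $W_2^2\le(2/k)D_{\rm KL}$ (Otto & Villani, 2000). □

**Lemma 2 (Distance expansion).** We always have $|d_K-\Phi(q)|\le|\delta|+|\delta^+|$. For a fixed compact interval $I\subset(0,\sqrt2)$,

$$
\big|d_K-\Phi(q)-g(q)(\delta+\delta^+)\big|\le C_I\big(\delta^2+(\delta^+)^2\big)+2\big(|\delta|+|\delta^+|\big)\mathbf 1_{q\notin I}. \tag{12}
$$

*Proof.* The law of cosines reads

$$
s_K(d_K/2)^2=s_K\big((r-r^+)/2\big)^2+\tfrac12s_K(r)s_K(r^+)q^2 .
$$

It gives the value $\Phi$ and the radial derivatives $g$ at $r=r^+=R$. The first claim is the triangle inequality. Since $0\le g\le1$, the left side of (12) is at most $2(|\delta|+|\delta^+|)$. This settles the cases $q\notin I$ and $|\delta|+|\delta^+|\ge c$. In the remaining case $d_K$ is smooth in $(r,r^+)$ with bounded second derivatives, and Taylor's theorem applies. □

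**Lemma 3 (Nondegenerate angles).** Under Assumption 1, there is a compact interval $I\subset(0,\sqrt2)$, depending only on $A$, with $\mathbb P(q\notin I)\le C(1+\kappa_\omega)/d$.

*Proof.* Let $I=\{q\ge0:|1-q^2|\le1-\beta\}$. Under $\sigma\otimes\sigma$, the inner product has density at most $C\sqrt d(1-t^2)^{(d-3)/2}$. For small $\beta$, the event $q\notin I$ therefore has $\sigma\otimes\sigma$-measure at most $e^{-(A+3)d}$.

Where $h(\omega)$ and $h(\omega^+)$ are at most $e^d$, the pair of directions has density at most $e^{(A+2)d}$. By (11), the complementary event has probability at most $2(1+\kappa_\omega)/d$. □

A *randomized encoder* is a Markov kernel applied independently to the two views.

**Lemma 4 (Derandomization).** Under Assumption 1, every randomized encoder has loss at least $\mathcal L^\star$.

*Proof.* Assume the loss is finite. Let $k$ be the pair density, and let $k_{\mathcal P}$ be its average over products of cells of a finite partition $\mathcal P$ of $\mathcal X$. Since $p$ is atomless, some deterministic encoder has the same output law as the randomized one on each cell.

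The two encoders have the same KL term, and the same alignment under $k_{\mathcal P}$. By Cauchy–Schwarz, their alignments under $k$ differ by at most $4(\mathbb Er^2)^{1/2}\|k-k_{\mathcal P}\|_{L^2(p\otimes p)}$. This tends to zero along a refining, generating sequence of partitions. □

### A.2 Proof of the Radial Law (Theorem 1)

We have $\theta\asymp1/(\alpha d)$, so $\theta$ is small, and $\theta\ge w$. Any encoder with law $\nu$ has loss at most $C$. Hence $\kappa_\omega\le C/\alpha$, and Lemma 3 gives $\mathbb P(q\notin I)\le C\theta$.

Put $t=\delta/\theta$. By (12), exchangeability and Cauchy–Schwarz, every encoder with the same directions as $f$ satisfies

$$
\mathbb E\,d_K=\mathbb E\Phi(q)+2\theta\,\mathbb E[S_f\,t]+O\big(\theta^{3/2}(1+\mathbb Et^2)\big). \tag{13}
$$

This remains true if its radii are randomized.

Let $\psi(t)=(\alpha/\theta)\Psi(R+\theta t)$. Then $\psi''=w^2\Psi''\ge c$. On $[-3,3]$, Lemma 1(b) gives $\psi(t)=t^2/2+O(\theta)$ and $\psi'(t)=t+O(\theta)$. For $f$, put $\mathcal A=\mathbb E\Phi(q)+\alpha\kappa_\omega$ and $D=\mathbb E(t+2S_f)^2$, which is finite by Lemma 1(c).

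**Lower bound for $f$.** Apply the variational formula for KL to the test function $(1-1/d)\Psi$:

$$
\kappa_r\ge(1-1/d)\,\mathbb E\Psi(r)-\log\frac{\int e^{-\Psi/d}}{\int e^{-\Psi}}\ge(1-1/d)\,\mathbb E\Psi(r)-C\log d .
$$

At $t=-2S_f\in[-2,0]$, the function $2S_ft+(1-1/d)\psi(t)$ has value $-2S_f^2+O(\theta)$ and derivative $O(\theta)$. By strong convexity it is everywhere at least $-2S_f^2-C\theta+c(t+2S_f)^2$. With (13),

$$
\mathcal L(f)\ge\mathcal A-2\theta\,\mathbb ES_f^2+c\theta D-C\alpha\log d-C\theta^{3/2}(1+D). \tag{14}
$$

**A competitor.** Keep the directions of $f$ and use the radius $r'=R-2\theta S_f(X)+w\xi$, with $\xi$ independent and uniform on $[-1,1]$. Its scaled radius $t'$ lies in $[-3,1]$. By the chain rule and convexity, its KL term is at most

$$
\kappa_\omega+\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(r'\mid X)\,\|\,\nu_r\big)\le\kappa_\omega+\mathbb E\Psi(r')+C .
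$$

Since $w^2/\theta=\alpha$, we have $\alpha\mathbb E\Psi(r')=\theta\mathbb E\psi(t')\le2\theta\mathbb ES_f^2+\alpha+C\theta^2$. Also $\mathbb E[S_ft']=-2\mathbb ES_f^2$. By (13) and Lemma 4,

$$
\mathcal L^\star\le\mathcal A-2\theta\,\mathbb ES_f^2+C\alpha+C\theta^{3/2}.
$$

Compare this with (14) and absorb $C\theta^{3/2}D$ into $c\theta D$. We obtain $D\le C(\sqrt\theta+\alpha\log d/\theta+\epsilon/\theta)$, which is (3). □

### A.3 Lower Bound for Taxonomies (Theorem 2)

Write $a=a_V$. Then $a\in[a_0,1]$ with $a_0=e^{-2A}$.

**Lemma 5 (Concepts cannot be compressed).** For any encoder of finite loss, possibly randomized, there are numbers $\beta_v\ge0$ with $\mathbb E\beta_V\le C(1+\kappa)/d$ such that

$$
\mathbb E[\log(q/a)\mid V]\ge-\beta_V,\qquad y_V:=\mathbb E[q-a\mid V]\ge-\beta_V,
$$

and $\mathbb E(a-q)_+\le Cd^{-1/2}+\mathbb E\beta_V$.

*Proof.* Lieb's (1983) inequality on $\mathbb S^m$ states that, for $0<s<m$ and $G\ge0$,

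$$
\iint G(\omega)G(\omega')\,q^{-s}\,d\sigma\,d\sigma\le Z(s)\,\|G\|^2_{L^{2m/(2m-s)}(\sigma)},\qquad Z(s)=\iint q^{-s}\,d\sigma\,d\sigma .
$$

Under $\sigma\otimes\sigma$, the variable $q^2/2$ has law $\mathrm{Beta}(m/2,m/2)$. Therefore

$$
Z(s)=2^{-s/2}\,\frac{\Gamma((m-s)/2)\,\Gamma(m)}{\Gamma(m/2)\,\Gamma(m-s/2)} .
$$

The standard digamma and trigamma estimates give $(\log Z)'(0)=O(1/d)$, and $(\log Z)''=O(1/d)$ on $[0,m/2]$. Hence $\log Z(1)\le C/d$ and $Z(\sqrt d)\le C$.

Given $V=v$, the directions are independent with a common density $h_v\le h/p_v$. Put

$$
Y=\log q+\tfrac1{2m}\log\big(h_V(\omega)h_V(\omega^+)\big).
$$

Taking $G=h_v^{1-s/(2m)}$ gives $\mathbb E[e^{-sY}\mid V]\le Z(s)$. For $s=1$, Jensen's inequality gives $\mathbb E[Y\mid V]\ge-C/d$. For $s=\sqrt d$, the bound $s(-Y)_+\le e^{-sY}$ gives $\mathbb E(-Y)_+\le Cd^{-1/2}$.

Since $p_vh_v\le h$,

$$
\log(q/a)\ge Y-\tfrac1{2m}\big(\log_+h(\omega)+\log_+h(\omega^+)\big).
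$$

Take $\beta_v=C/d+m^{-1}\mathbb E[\log_+h(\omega)\mid X\in v]$. All claims now follow from (11) and $q-a\ge a\log(q/a)$. □

**Pointwise estimates.** Apply (12) with $I=[a_0/2,1.1]$. Both $\mathbf 1_{q\notin I}$ and $|g(q)-g(a)|$ are at most $C|q-a|$. Also $\mathbb E[g(a)\delta]=\mathbb E[S\delta]$. Thus

$$
\big|\mathbb E\,d_K-\mathbb E\Phi(q)-2\mathbb E[S\delta]\big|\le C\,\mathbb E\delta^2+C\big(\mathbb E\delta^2\cdot\mathbb E(q-a)^2\big)^{1/2}. \tag{15}
$$

The function $\Phi$ is bounded, and smooth on $I$. So for all $q$,

$$
|\Phi(q)-\Phi(a)-\Phi'(a)(q-a)|\le C(q-a)^2,\qquad c\le\Phi'(a)\le C. \tag{16}
$$

In every curvature, $\Phi$ is strictly convex as a function of $\log q$, because

$$
(q\Phi'(q))'=\sqrt2\,s_K(R)\big(1-Ks_K(R)^2q^2/2\big)^{-3/2}\ge c .
$$

Consequently,

$$
\Phi(q)-\Phi(a)-a\Phi'(a)\log\frac qa=\int_a^q\frac{t\Phi'(t)-a\Phi'(a)}{t}\,dt\ge c(q-a)^2 . \tag{17}
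$$

**Radial rearrangement.** Let $(S',r')$ be an independent copy of $(S(X),r)$, and put

$$
\mathcal I=\mathbb E\big[\big((S-S')(r-r')\big)_+\big].
$$

Swap the two radii whenever $(S-S')(r-r')>0$. By symmetry, this preserves the law of $r$ and lowers $2\mathbb E[S\delta]$ by exactly $\mathcal I$. Now couple the new radius to $\nu_r$ using Lemma 1(c). Since $0\le S\le1$, the definition of $\mathcal M$ gives

$$
2\,\mathbb E[S\delta]\ge-2\mathcal M+\mathcal I-C\sqrt{\kappa/d}. \tag{18}
$$

**Conclusion.** Combine (15), (17), (18), Lemma 5 and Lemma 1(c). Young's inequality absorbs the last term of (15) and gives $C\sqrt{\kappa/d}\le\alpha\kappa/4+C/(\alpha d)$. Since $\alpha d$ is large, also $C\kappa/d\le\alpha\kappa/4$. Hence

$$
\mathcal L(f)\ge\mathcal L_0+c\,\mathbb E(q-a)^2+\mathcal I+\frac{\alpha\kappa}2-C\Big(\frac1d+\frac1{\alpha d}\Big). \tag{19}
$$

This proves the lower bound in (5). □

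### A.4 A Matching Encoder (Theorem 2)

By Lemma 4, it suffices to build a randomized encoder with law exactly $\nu$ and alignment at most $\mathcal L_0+C\eta$.

**Step 1: thinning the tree.** Put $L_v=\log(1/p_v)$ and $B=7\log d$, and fix $b\ge B$. Mark the root. Going downward, let $v'$ be the nearest marked proper ancestor of $v$, and mark $v$ if $\Delta_v:=L_v-L_{v'}\ge b$. Any chain contains at most $Ad/b\le d/2$ marked concepts other than the root.

**Step 2: directions.** Going downward, give each marked non-root concept $v$ a random unit vector $e_v$. Choose it uniformly in the orthogonal complement of its ancestors' vectors, conditionally independently across branches. Define $\bar t_v\ge0$ by

$$
1-\bar t_v^{\,2}=e^{-2(\Delta_v-B)/m}\ge a_0^2 .
$$

To encode $x$, let $v_1\supset\dots\supset v_k$ be the marked non-root concepts containing it. Draw independent $t_i$ uniformly from $[\bar t_{v_i},\bar t_{v_i}+1/d]$. Draw a uniform unit vector $\xi_k$ orthogonal to $e_{v_1},\dots,e_{v_k}$. Set

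$$
\xi_{i-1}=t_ie_{v_i}+\sqrt{1-t_i^2}\;\xi_i\quad(i=k,\dots,1),\qquad \omega=\xi_0 . \tag{20}
$$

**Step 3: every concept is tight.** Fix the vectors and a concept $v$. Let $v_1\supset\dots\supset v_i$ be the marked non-root concepts containing $v$, with $v_0$ the root. Then $i\le\min\{|v|,Ad/b\}$ and $L_v-L_{v_i}<b$.

Put $n_j=\mathbb E\sqrt{1-t_j^2}$. Both $t_j$ and $\sqrt{1-t_j^2}$ have variance at most $C/d^2$, so $(\mathbb Et_j)^2\ge1-n_j^2-C/d^2$. The component of $\bar\omega_v$ along $e_{v_j}$ is $(\mathbb Et_j)\prod_{l<j}n_l$. Summing squares and telescoping,

$$
\mathbb E[q^2\mid V=v]=1-|\bar\omega_v|^2\le\prod_{j\le i}n_j^2+\frac Cd\le e^{-2(L_{v_i}-iB)/m}+\frac Cd\le a_v^2+\frac{C(b+iB)}d .
$$

Choose the better of $b=B$ and $b=7\sqrt{d\log d}$. Then

$$
\mathbb E(q^2-a^2)\le C\eta . \tag{21}
$$

**Step 4: directions are nearly uniform in every stratum.** Let $T$ be uniform on $[0,1]$, coupled to $X$ so that larger $S(X)$ means smaller $T$, with ties broken by independent randomness. Divide $[0,1]$ into $d$ equal intervals, called strata. The law $P_j$ of $X$ given that $T$ lies in stratum $j$ satisfies $P_j\le d\cdot p$.

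For fixed vectors, (20) defines coordinates $(t_1,\dots,t_k,\xi_k)$ almost everywhere on the sphere. Under $\sigma$ they are independent, $\xi_k$ is uniform, and $t_i$ has a density $\phi_i(t)\propto(1-t^2)^{(d-i-2)/2}$. In particular, $\phi_i(t)\ge\frac12(1-t^2)^{m/2}$.

The direction of $x$ therefore has density $\Lambda_x=\prod_{i\le k}\ell_{v_i}$ with respect to $\sigma$, where

$$
\ell_{v_i}=\frac{d\,\mathbf 1\{0\le t_i-\bar t_{v_i}\le1/d\}}{\phi_i(t_i)}\le Cd\,e^{\Delta_{v_i}-B}\le d^{-5}e^{\Delta_{v_i}} .
$$

Here we used $1-t_i^2\ge(1-C/d)(1-\bar t_{v_i}^{\,2})$. So the product $\Lambda_v$ of the factors down to a marked non-root concept $v$ is at most $d^{-5}/p_v$.

Now fix $\omega$ and let the vectors be random. Given its ancestors' vectors, $e_{v_i}$ is uniform on a sphere containing $\xi_{i-1}$. Hence $t_i$ again has density $\phi_i$, and $\ell_{v_i}$ has conditional mean one.

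Let $v$ be the smallest marked concept containing $x$ and $x'$. Conditional independence of the branches gives $\mathbb E[\Lambda_x\Lambda_{x'}]=\mathbb E\Lambda_v^2$. This equals $1$ if $v$ is the root. Otherwise it is at most $d^{-5}/p_v$, since $\mathbb E\Lambda_v=1$. Therefore

$$
\mathbb E\Big(\int\Lambda_x(\omega)\,dP_j(x)-1\Big)^2\le\sum_{v}(dp_v)^2\,\frac{d^{-5}}{p_v}\le d^{-2}.
$$

The sum is over marked non-root concepts, whose masses total at most $d/2$ by Step 1.

Integrate over $\omega$ and average over $j$. For some choice of the vectors, the total variation distance between a stratum's direction law and $\sigma$ is at most $1/d$ on average over strata. Fix this choice.

Within each stratum, apply a maximal coupling to make the direction exactly uniform. This changes a direction with probability at most $1/d$, so (21) still holds.

**Step 5: radii.** Let $T'$ be a fresh uniform point in the stratum of $T$. Set $r=Q(T')$, where $Q$ is the quantile function of $\nu_r$. Given the stratum, $r$ is independent of the direction, which is uniform. The encoder thus has law exactly $\nu$.

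A number $s$ separates $Q(T)$ from $Q(T')$ with probability at most $1/d$, because $T$ and $T'$ share a stratum. By Chebyshev's inequality, this probability is also at most $C/(d(s-R)^2)$. Integrating over $s$ gives $\mathbb E|Q(T)-Q(T')|\le C/d$. Since $Q(T)$ is the sorted coupling,

$$
\mathbb E[S\delta]\le-\mathcal M+C/d .
$$

**Step 6: the loss.** Lemma 5 with $\kappa=0$ gives $\mathbb E(-y_V)_+\le C/d$. By (21),

$$
2\,\mathbb E[a\,y_V]+\mathbb E(q-a)^2=\mathbb E(q^2-a^2)\le C\eta .
$$

Since $a\ge a_0$, it follows that $\mathbb E|y_V|+\mathbb E(q-a)^2\le C\eta$. Equations (15) and (16) now bound the alignment by $\mathcal L_0+C\eta$. □

### A.5 Recovery of the Hierarchy (Theorem 3)

By (19) and the upper bound in (5),

$$
\mathbb E(q-a)^2+\mathcal I+\alpha\kappa\le C\zeta . \tag{22}
$$

Hence $(1+\kappa)/d$, $\sqrt{\kappa/d}$, $\mathbb E\delta^2$ and $\mathbb E\beta_V$ are all at most $C\zeta$. Equations (15) and (18) then give $\mathbb E[\Phi(q)-\Phi(a)]\le C\zeta$, and (16) gives $\mathbb E[\Phi'(a)y_V]\le C\zeta$. Since $y_V\ge-\beta_V$ and $\Phi'(a)\asymp1$,

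$$
\mathbb E|y_V|\le C\zeta . \tag{23}
$$

**(i)** By (23) and Lemma 5,

$$
\mathbb E|q-a|=\mathbb Ey_V+2\,\mathbb E(a-q)_+\le C(\zeta+d^{-1/2}). \tag{24}
$$

We have $X\wedge X^+\subseteq V$. Condition on $(V,X)$ and fix $s\in(0,1)$. If $p_{X\wedge X^+}\le sp_V$, then $X^+$ lies in the largest concept of mass at most $sp_V$ that contains $X$. This has probability at most $s$. Thus $\mathbb E\log(p_V/p_{X\wedge X^+})\le1$, and

$$
\mathbb E|a_V-a_{X\wedge X^+}|\le1/m . \tag{25}
$$

Since $\langle\omega,\omega^+\rangle=1-q^2$, equations (24) and (25) give (6).

**(ii)** Apply (22) and (23) to the identity

$$
1-|\bar\omega_V|^2-a^2=2a\,y_V+\mathbb E[(q-a)^2\mid V].
$$

**(iii)** By Jensen's inequality and (22), $\mathbb E(S_f-S)^2\le\mathbb E(g(q)-g(a))^2\le C\zeta$.

If $\alpha<d^{-1/2}$, then $\zeta\sqrt d\ge1$ and (7) is trivial. Otherwise (22) gives $\kappa\le C\zeta\sqrt d$. The density of $\nu_r$ is at most $C\sqrt d$. By Pinsker's and Markov's inequalities, for every $s>0$ the probability in (7) is at most

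$$
\mathbb P\big(|r(X)-r(X')|\le s\big)+\frac{\mathcal I}{\gamma s}\le Cs\sqrt d+\sqrt\kappa+\frac{C\zeta}{\gamma s}.
$$

Take $s^2=\zeta/(\gamma\sqrt d)$.

**(iv)** For $|z|<1$, the Poisson kernel $P_z(\omega)=\big(\sqrt{1-|z|^2}/(1-\langle z,\omega\rangle)\big)^m$ integrates to one against $\sigma$. It increases with $\langle z,\omega\rangle$, so Markov's inequality gives $\mathrm{rk}\le1/P_{\bar\omega_V}(\omega)$. By Jensen's inequality and (ii),

$$
\mathbb E\log\frac{\mathrm{rk}}{p_V}\le\frac m2\,\mathbb E\log\frac{1-|\bar\omega_V|^2}{a_V^2}\le Cd\zeta .\qquad\square
$$

### A.6 Proofs for Section 6

**Corollary 1.** Given $(V,U,U^+)$, the views are independent with laws $p(\cdot\mid U)$ and $p(\cdot\mid U^+)$. Hence $\langle\bar\omega_U,\bar\omega_{U^+}\rangle=\mathbb E[1-q^2\mid V,U,U^+]$. Since $X\wedge X^+\subseteq U\wedge U^+\subseteq V$, equations (24) and (25) give the first claim.

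Next, $\mathbb P(U=u)\le2\,\mathbb P(V=u)$ for every $u$. So Theorem 3(ii) also holds for $U$ and $U^+$. For $K=0$, expand $R^2|\bar\omega_U-\bar\omega_{U^+}|^2$. For $K<0$,

$$
\cosh\big(\sqrt{|K|}\,d_K(z_u,z_v)\big)=\frac{G_{uv}}{\sqrt{G_{uu}G_{vv}}},\qquad G_{uv}=1+\big(1-\langle\bar\omega_u,\bar\omega_v\rangle\big)\sinh^2\tilde R\ge1 .
$$

The logarithm of this expression is Lipschitz in the three inner products, which proves the second claim. □

**Corollary 2.** By Lemma 1(b), the density of $\delta/w$ under $\nu_r$ converges pointwise to the standard normal density and is bounded by $Ce^{-ct^2}$. Its law therefore converges in $W_1$. In particular $\mathbb E_\nu\delta=o(w)$, and $\mathbb E_\nu r^2=\rho$ gives $R=\sqrt\rho+o(w)$.

Replacing $R$ by $\sqrt\rho$ thus changes $\Phi(a_V)$ and $S$ by $o(w)$. Since $0\le S\le1$, we also get $\mathcal M=w\mathcal G+o(w)$. Now apply (5).

Finally, $\Psi'(R)=0$ gives

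$$
w_{\rm intrinsic}^{-2}=m\Big(\frac{c_K(R)}{Rs_K(R)}+\frac1{s_K(R)^2}\Big),\qquad w^{-2}_{\rm wrapped}=\frac{2m}{R^2},
$$

each at its own mode $R\to\sqrt\rho$. This gives the ratio in (9). □

**Proposition 1.** The constants in Lemma 1 are uniform over $K\in[-K_0,0]$. Let $\Phi_K$ be the function in (2) with $R$ replaced by $\sqrt\rho$. By the triangle inequality and Lemma 1, an $\epsilon$-minimizer $(K,f)$ has loss at least

$$
\mathbb E\Phi_K(q)+\alpha\kappa_\omega+\alpha\kappa_r-C\sqrt{(1+\kappa_r)/d}\ \ge\ \mathbb E\Phi_K(q)+\alpha\kappa_\omega-Cd^{-1/2}-\frac C{\alpha d}.
$$

In flat space, use the same directions with independent reference radii. This has loss at most $\mathbb E\Phi_0(q)+\alpha\kappa_\omega+Cd^{-1/2}$. By Lemma 4, $\mathbb E[\Phi_K(q)-\Phi_0(q)]$ is at most the right side of (10).

Put $u=q/\sqrt2\in[0,1]$. The power series of $s_K$ gives

$$
s_K(\Phi_K/2)-s_K(\Phi_0/2)=u\,s_K(\sqrt\rho)-s_K(u\sqrt\rho)\ge|K|\rho^{3/2}(u-u^3)/6 .
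$$

So $\Phi_K\ge\Phi_0$ everywhere, and $\Phi_K-\Phi_0\ge c|K|$ on the interval $I$ of Lemma 3. The loss is at most $C$, so $\kappa_\omega\le C/\alpha$, and Lemma 3 gives $\mathbb P(q\in I)\ge1/2$. This proves (10). □
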